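\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\G}{\mathcal G}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\cg}{\mathop{\bf cg}\nolimits}
\newcommand{\dist}{\mathop{\bf dist}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\BEQ}{\begin{equation}}
\newcommand{\EEQ}{\end{equation}}

\begin{document}

\title{Minorant Methods for Convex Optimization\\ with Unknown Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2023 Devanathan and Boyd introduced the Polyak minorant method for
constrained convex problems with known optimal value. Its guarantee, and that
of its later accelerated version, sees the problem functions only through one
Euclidean Lipschitz or smoothness constant. In this paper we give methods whose
guarantees hold simultaneously for every seminorm in which the functions are
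Lipschitz or H\"older smooth. The seminorm and the H\"older exponent are not
inputs. In the Euclidean case we recover the known optimal rates. When the
widths of the seminorm decay polynomially, the rates improve by a power of the
accuracy, independent of the dimension. For every seminorm, if a deterministic
method designed for it needs $Q$ queries, then ours need $O(Q\log Q)$.
\end{abstract}

\section{Introduction}

\subsection{The problem}
Our subject is the convex problem
\BEQ\label{e-prob}
\begin{array}{ll}
\mbox{minimize} & f_0(x)\\
\mbox{subject to} & f_i(x)\leq 0,\quad i=1,\ldots,m,
\end{array}
\EEQ
where $f_0,\ldots,f_m:\reals^n\to\reals$ are convex. Linear equality
constraints are covered by working in orthonormal coordinates on the affine set
they define. As in \cite{DB23}, the optimal value is attained and known.
Subtracting it from $f_0$, we take it to be zero. The violation
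\[
v(x)=\max\{f_0(x),\ldots,f_m(x)\}
\]
is then nonnegative, and vanishes exactly on the solution set
$\mathcal X^\star$. Given $x^1$ and $\epsilon>0$, we seek a point with
$v(x)\leq\epsilon$. We let $x^\star$ be the solution nearest to $x^1$, and
$R=\|x^1-x^\star\|_2$.

A \emph{minorant} of $f_i$ at $y$ is a convex function
$\hat f_i:\reals^n\to\reals$ with $\hat f_i\leq f_i$ and $\hat f_i(y)=f_i(y)$.
Its subgradients at $y$ are subgradients of $f_i$. A \emph{query} at $y$
returns a minorant of each $f_i$ at $y$. We measure a method by its number of
queries.

\subsection{Unknown geometry}
Every seminorm on $\reals^n$ has the form $\|h\|_\G=\max_{a\in\G}a^Th$, with
$\G$ compact, convex, and symmetric about zero. We use two assumptions. The
first is Lipschitz continuity,
\BEQ\label{e-lip}
|f_i(x)-f_i(y)|\leq\|x-y\|_\G
\EEQ
for all $i$, $x$, $y$, which says that all subgradients lie in $\G$. The
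assumption in \cite{DB23} is the case where $\G$ is the Euclidean ball of
radius $G$. The second is smoothness of order $p\in[1,2]$,
\BEQ\label{e-smooth}
f_i(x)-f_i(y)-g^T(x-y)\leq\|x-y\|_\G^p
\EEQ
for all $i$, $x$, $y$, and $g\in\partial f_i(y)$. Constants are absorbed into
$\G$. Note that \eqref{e-lip} implies \eqref{e-smooth} with $p=1$ and $2\G$ in
place of $\G$.

A given problem satisfies these conditions for many choices of $\G$ and $p$.
Our methods use neither, so their bounds hold for the best choice.

\subsection{Widths and entropy}
Let $\sigma_k(Z)$ denote the $k$th largest singular value of $Z$, taken to be
zero when $k$ exceeds the rank. The $k$th \emph{width} of $\G$ is
\[
w_k=\max\{\sigma_k(Z)\mid Z\in\reals^{k\times n}
\mbox{ has all its rows in }\G\}.
\]
It is large when $\G$ contains $k$ long and well separated vectors. Deleting a
row shows that $w_1\geq w_2\geq\cdots$, and $w_1$ is the Euclidean radius of
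$\G$. Our bounds are stated in terms of the \emph{entropy}
\[
H(t)=\sum_{k\geq1}\log_+\frac{t\,w_k}{\sqrt k},
\]
where $\log_+=\max\{\log,0\}$. Comparison with an integral gives
$\sum_k\log_+(K/k)\leq K$. Hence, for $s\geq0$,
\BEQ\label{e-decay}
w_k\leq Lk^{-s}\mbox{ for all }k
\quad\Longrightarrow\quad
H(t)\leq(s+1/2)\,(Lt)^{2/(2s+1)}.
\EEQ
The case $s=0$, $L=w_1$ always applies.

\subsection{This paper}
The convergence proof of the Polyak minorant method (PMM) in \cite{DB23} gives
a bound of order $(w_1R/\epsilon)^2$ queries under \eqref{e-lip}. The
accelerated PMM of Deng, Lan, and Lin \cite{DLL24} needs order
$((w_1R)^p/\epsilon)^{2/(3p-2)}$ queries under \eqref{e-smooth}. Both bounds
involve only the first width. We prove three results that involve all the
widths.
\begin{itemize}
\item Under \eqref{e-lip}, a method with no parameters needs at most
$1+72H(108R/\epsilon)$ queries (theorem~1).
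\item Under \eqref{e-smooth}, an accelerated method that is given a bound
$r\geq R$ needs $O(N^\star(r))$ queries (theorem~2), where
\BEQ\label{e-nstar}
N^\star(r)=\min\left\{N\in\{1,2,\ldots\}\;\middle|\;
N\geq15H\!\left(\frac{272\,r}{(N^{p-1}\epsilon)^{1/p}}\right)\right\}.
\EEQ
When $w_k\leq Lk^{-s}$, no bound on $R$ is needed, and the number of queries is
\BEQ\label{e-rate}
O\left(1+\left(\frac{(LR)^p}{\epsilon}\right)^{2/((2s+3)p-2)}\right),
\EEQ
with a constant that depends only on $s$.
\item For every $\G$ and $p$, the first bound, and the second with $r=R$, are
within one logarithmic factor of the best possible for deterministic methods,
including those that know $\G$ and $p$ (theorem~3 and its corollary).
\end{itemize}
The table shows the resulting dependence on $\epsilon$. The case $s=1/2$
includes every average of losses of linear predictors on bounded data
(\S\ref{s-examples}).
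\begin{center}
\begin{tabular}{l|c|c|c}
 & \cite{DB23,DLL24} & here, $s=1/2$ & here, general $s$\\ \hline
Lipschitz ($p=1$) & $\epsilon^{-2}$ & $\epsilon^{-1}$ & $\epsilon^{-2/(2s+1)}$\\
smooth ($p=2$) & $\epsilon^{-1/2}$ & $\epsilon^{-1/3}$ & $\epsilon^{-1/(2s+2)}$
\end{tabular}
\end{center}
The linear rate of \cite{DB23} under sharpness improves in the same way
(\S\ref{s-sharp}). These are statements about queries. Our iterations cost more
than those of PMM (\S\ref{s-cost}), and we have not tried to make the constants
small.

\subsection{Prior work}
\paragraph{Polyak and level methods.}
PMM descends from Polyak's step size \cite{Pol69} and the level method
\cite{LNN95}. Adaptation to an unknown H\"older exponent, in a given norm, is
due to Lan \cite{Lan15} and Nesterov \cite{Nes15}. The closest work to ours is
\cite{DLL24}, whose averaging scheme we use. Lin and Zhang \cite{LZ26} adapt to
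a different kind of structure, piecewise smoothness.

\paragraph{Cutting-plane methods.}
Cutting through a center of gravity goes back to Levin \cite{Lev65} and Newman
\cite{New65}. The depth of the mean of a log-concave prior was used for
classification in \cite{GNT04}. Methods that combine dimension-free and
dimension-dependent rates for Euclidean Lipschitz functions appear in
\cite{RN21} and, with the optimal count in all dimensions, in \cite{Opt26}.
Theorem~1 recovers that count as a special case, at a higher cost per
iteration.

\paragraph{Learning a metric.}
Dilating space along a difference of subgradients is the idea of Shor's
$r$-algorithm \cite{Sho85}. Learning a preconditioner from rejected steps
appears in \cite{JM23,KPSH23}. Log-determinant arguments are standard in online
learning \cite{CCG05,KN04}. Full-matrix AdaGrad \cite{DHS11} adapts to the
observed subgradients, but its worst-case guarantee remains of order
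$\epsilon^{-2}$. Rates that improve with the decay of the Hessian eigenvalues
are classical for quadratics, and are obtained in \cite{LZX23} for functions
with Lipschitz Hessian. We need no second derivatives, and we allow constraints
and arbitrary seminorms.

\paragraph{Complexity in other geometries.}
Recent papers \cite{BGMM26,LGD26} improve the classical rates when the domain
and the regularity are described by different, known, $\ell_p$ norms. Their
domains can be non-Euclidean, whereas our initial distance is Euclidean and our
seminorm is arbitrary and unknown. Our lower bound combines the resisting
oracle of \cite{NY83}, its connection with shattering \cite{SS12a}, and local
smoothing \cite{GN15}. We know of no earlier method that is nearly optimal for
every seminorm.

\section{Centroid minorant method}\label{s-cmm}
For $r>0$, let $\nu_r$ be the probability measure on $\reals^n$ with density
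proportional to
\[
\left(r^2+\|x-x^1\|_2^2\right)^{-(n+2)/2}.
\]
This is a Student distribution with two degrees of freedom, and it has a finite
mean. Direct integration shows that it is the mixture of the Gaussians
$\mathcal N(x^1,\tau^{-1}I)$, where $\tau>0$ has density
$(r^2/2)e^{-\tau r^2/2}$. For a convex set $P$ with $\nu_r(P)>0$, we let
$\cg_r(P)$ be the mean of $\nu_r$ conditioned on $P$. In particular,
$\cg_r(\reals^n)=x^1$.

\begin{quote}
\hrule\smallskip
\textbf{Algorithm 2.1} \textsc{Centroid minorant method}\\[2pt]
\textbf{given} $x^1$ and $\epsilon>0$. Set $P=\reals^n$.\\
\textbf{for} $k=1,2,\ldots$
\begin{enumerate}
\item \emph{Query.} Query at $x^k$, and return $x^k$ if $v(x^k)\leq\epsilon$.
\item \emph{Subgradient.} Choose $i$ with $f_i(x^k)=v(x^k)$, and
$g^k\in\partial\hat f_i(x^k)$. If $k=1$, set $r=v(x^1)/\|g^1\|_2$.
\item \emph{Cut.} $P:=P\cap\{x\mid(g^k)^T(x-x^k)\leq0\}$.
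\item \emph{Update.} $x^{k+1}=\cg_r(P)$.
\end{enumerate}
\hrule
\end{quote}

\paragraph{Comments.}
The number $r$ is the length of the first Polyak step, and can be far smaller
than $R$. This does little harm, because $\nu_r$ mixes Gaussians of all scales.
The mixture lets us choose the scale in the proof, instead of in the algorithm.

\paragraph{Theorem 1.}
\emph{Under \eqref{e-lip}, algorithm 2.1 returns after at most
$72H(108R/\epsilon)$ cuts.}

\subsection{Convergence proof}\label{s-proof}
We first bound the number of cuts by a determinant, and then bound the
determinant by the entropy. Both steps are used again in \S\ref{s-acc}.

\paragraph{A cut removes a quarter of the mass.}
We use the following case of a theorem of Borell \cite{Bor75}. If a probability
measure $\nu$ has density $V^{-(n+2)}$ on a convex subset of $\reals^n$, with
$V$ positive and convex, then
\[
\nu((1-t)A+tB)^{-1/2}\leq(1-t)\nu(A)^{-1/2}+t\nu(B)^{-1/2}
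\]
for $t\in[0,1]$ and convex sets $A$, $B$ of positive measure. This applies to
$\nu_r$ conditioned on $P$. Let $X$ have that distribution, let $c\neq0$, and
let $F$ be the distribution function of $c^TX$. Then $F^{-1/2}$ is convex where
$F>0$, and $F(c^TX)$ is uniform on $[0,1]$. Jensen's inequality gives
\[
F(c^T\cg_r(P))^{-1/2}\leq\Expect F(c^TX)^{-1/2}=2.
\]
Applying this to $\pm c$, we see that a halfspace with $\cg_r(P)$ on its
boundary contains between $1/4$ and $3/4$ of the mass of $P$. (This form of
Gr\"unbaum's inequality is known; see \cite{Bob10}.)

\paragraph{Lemma 1.}
\emph{Let $P_0=\reals^n$, and for $j=1,\ldots,T$ let $x^j=\cg_r(P_{j-1})$ and
$P_j=P_{j-1}\cap\{x\mid c_j^T(x-x^j)\leq0\}$. Suppose that $\lambda>0$,
$M\succeq\lambda I$, and
\BEQ\label{e-margin}
c_j^T(x^j-x^\star)\geq1,\qquad c_j^TM^{-1}c_j\leq1/4,\qquad j=1,\ldots,T.
\EEQ
Then}
\BEQ\label{e-count}
T\leq\frac52\left(\lambda(r^2+R^2)+2\log(1+R^2/r^2)+\log\det(M/\lambda)\right).
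\EEQ

To prove this, let $S=\{h\mid|c_j^Th|\leq1,~j=1,\ldots,T\}$. The first
condition in \eqref{e-margin} gives $x^\star+S\subseteq P_T$, so
$\nu_r(x^\star+S)\leq(3/4)^T$. We now bound this mass from below.

Let $\gamma_\tau=\mathcal N(0,\tau^{-1}I)$ and $d=x^\star-x^1$. Since $S$ is
symmetric and convex, for $\tau\geq\lambda$ we have
\[
\gamma_\tau(d+S)=e^{-\tau R^2/2}\int_S\cosh(\tau d^Th)\,d\gamma_\tau(h)
\geq e^{-\tau R^2/2}\gamma_\tau(S)\geq e^{-\tau R^2/2}\gamma_\lambda(S).
\]
Integrating over $\tau\geq\lambda$ against the mixing density gives
\[
\nu_r(x^\star+S)\geq
\frac{r^2}{r^2+R^2}\,e^{-\lambda(r^2+R^2)/2}\,\gamma_\lambda(S).
\]
Since $M\succeq\lambda I$, the density of $\gamma_\lambda$ is everywhere at
least $\det(M/\lambda)^{-1/2}$ times that of $\mathcal N(0,M^{-1})$. Under the
latter distribution each $c_j^Th$ has variance at most $1/4$, so
$|c_j^Th|\leq1$ with probability at least $0.95$. \v Sid\'ak's inequality
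\cite{Sid67} states that, for a centered Gaussian, the probability of an
intersection of symmetric slabs is at least the product of their
probabilities. Thus
\[
\gamma_\lambda(S)\geq\det(M/\lambda)^{-1/2}\,0.95^T.
\]
Combining these bounds and using $\log(0.95/0.75)>1/5$ gives \eqref{e-count}.

\paragraph{Lemma 2.}
\emph{For $a_1,\ldots,a_T\in\G$ and $\theta>0$,}
\BEQ\label{e-det}
\log\det\Big(I+\theta\sum_{j=1}^Ta_ja_j^T\Big)
\leq\frac T{20}+14H\big(12\sqrt{\theta T}\big).
\EEQ

We use the restricted invertibility theorem of Bourgain and Tzafriri, in the
form given by Spielman and Srivastava \cite{SS12b}, with the identity operator
and parameter $1/2$. It states that a matrix $U\in\reals^{T\times4k}$ with
orthonormal columns has a submatrix $U_J$, consisting of $k$ of its rows, with
$\sigma_k(U_J)\geq\sqrt{k/T}$.

Let $Z$ have rows $a_j^T$, and suppose its rank is at least $4k$. Write
$ZV=U\Sigma$, where $\Sigma$ holds the top $4k$ singular values and $U$, $V$
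the associated singular vectors. With $J$ as above we have $Z_JV=U_J\Sigma$, so
\[
w_k\geq\sigma_k(Z_J)\geq\sigma_k(U_J\Sigma)\geq\sigma_{4k}(Z)\sqrt{k/T}.
\]
Hence $\sigma_j(Z)^2\leq Tw_k^2/k$ for $4k\leq j\leq4k+3$, which also holds
trivially when the rank is less than $4k$. For $j\leq3$ we have
$\sigma_j(Z)^2\leq\|Z\|_F^2\leq Tw_1^2$. The lefthand side of \eqref{e-det} is
therefore at most
\[
7\sum_{k=1}^T\log(1+\theta Tw_k^2/k).
\]
The lemma follows from $\log(1+t^2)\leq1/144+2\log_+(12t)$ and $7/144<1/20$.

\paragraph{Proof of theorem 1.}
Suppose that $T\geq1$ cuts have been made, and set $c_j=g^j/v(x^j)$. Since
$f_i(x^\star)\leq0$ for all $i$, the subgradient inequality gives
$c_j^T(x^j-x^\star)\geq1$. In particular $g^j\neq0$ and $r\leq R$. Since
$v(x^j)>\epsilon$, we have $\epsilon c_j\in\G$ and $r\geq\epsilon/w_1$. Take
\[
\lambda=\frac T{20R^2},\qquad M=\lambda I+4\sum_{j=1}^Tc_jc_j^T.
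\]
Then $M\succeq4c_jc_j^T$, so \eqref{e-margin} holds. Write
$H=H(108R/\epsilon)$. The three terms in \eqref{e-count} satisfy
\[
\lambda(r^2+R^2)\leq T/10,\qquad
2\log(1+R^2/r^2)\leq4\log(\sqrt2Rw_1/\epsilon)\leq4H,
\]
and $\log\det(M/\lambda)\leq T/20+14H$. The last bound is lemma~2 with
$a_j=\epsilon c_j$ and $\theta T=80R^2/\epsilon^2$. We conclude that
$T\leq3T/8+45H$, that is, $T\leq72H$.

\paragraph{Restricted objective domain.}
In \cite{DB23} the objective need only be defined where all constraints are at
most some $\rho>0$, and the minorants are assumed to be Lipschitz. Theorem~1
covers this setting for $\epsilon\leq\rho$, with \eqref{e-lip} imposed on the
minorants. If $f_0$ is undefined at $x^k$, then some constraint exceeds $\rho$.
We use that constraint in step~2, with its value in place of $v(x^k)$. The
proof is unchanged.

\subsection{Convergence with sharpness}\label{s-sharp}
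Suppose that $v(x)\geq\mu\dist(x,\mathcal X^\star)$ for all $x$, with $\mu>0$.
From the current point $z$, run algorithm 2.1 with tolerance $v(z)/2$, and
repeat from the point it returns. In each run the ratio of initial distance to
tolerance is at most $2/\mu$. By theorem~1, the violation is halved every
\[
1+72H(216/\mu)
\]
queries, without knowledge of $\mu$. By \eqref{e-decay} with $s=0$, this is
$O(1+w_1^2/\mu^2)$, the order obtained in \cite{DB23}. When $w_k\leq Lk^{-s}$
it is $O(1+(L/\mu)^{2/(2s+1)})$.

\section{Accelerated centroid minorant method}\label{s-acc}
Acceleration needs steps on which the minorants stay accurate, that is, steps
that are short in the unknown seminorm. We therefore make the PMM projection in
a learned norm $\|h\|_M=(h^TMh)^{1/2}$. There are three outcomes. A long step
gives a cut that satisfies \eqref{e-margin}. A short step on which the
minorants are accurate is accepted. A short step on which they are inaccurate
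reveals a vector in a multiple of $\G$, which we add to the metric.

\begin{quote}
\hrule\smallskip
\textbf{Algorithm 3.1} \textsc{Accelerated centroid minorant method}\\[2pt]
\textbf{given} $x^1$, $\epsilon>0$, a radius $r>0$, and an integer $N\geq1$.\\
Set $\lambda=N/r^2$, $M=\lambda I$, $P=\reals^n$, $x=z=x^1$, $k=1$.\\
\textbf{repeat}
\begin{enumerate}
\item \emph{Minorants.} Set $\alpha=2/(k+1)$. Query at $y=(1-\alpha)z+\alpha x$
to get $\hat f_0,\ldots,\hat f_m$.
\item \emph{Project.}
$u=\argmin\{\|u'-x\|_M\mid\hat f_i(u')\leq0,~i=0,\ldots,m\}$.
\item \emph{Cut.} If $\|u-x\|_M\geq2$, set
\[
P:=P\cap\{x'\mid(x-u)^TM(x'-x)\leq0\},\qquad x:=\cg_r(P).
\]
Stop with `increase $r$' if more than $11N$ cuts have been made, and otherwise
go to step~1.
\item \emph{Test.} Query at $\tilde z=(1-\alpha)z+\alpha u$. If
\BEQ\label{e-test}
f_i(\tilde z)-\hat f_i(\tilde z)\leq\alpha^2N\epsilon/4,\qquad i=0,\ldots,m,
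\EEQ
set $z:=\tilde z$ and $k:=k+1$; then return $z$ if $k>N$, and otherwise go to
step~1.
\item \emph{Update the metric.} For an $i$ that violates \eqref{e-test}, take
$g\in\partial\hat f_i(y)$ and $\tilde g\in\partial f_i(\tilde z)$. Set
\[
a=\frac{\tilde g-g}{(\tilde g-g)^T(u-x)},\qquad M:=M+8aa^T.
\]
Stop with `increase $N$' if $\log\det(M/\lambda)>N$.
\end{enumerate}
\hrule
\end{quote}

\paragraph{Comments.}
Throughout an iteration, $\hat f_i$ is the minorant at $y$. The second query
supplies $f_i(\tilde z)$ and $\tilde g$. The set in step~2 contains $x^\star$,
so the projection exists. We will see that the denominator in step~5 is
positive. The inputs $N$ and $r$ are dealt with in \S\ref{s-free}.

\paragraph{Theorem 2.}
\emph{Assume \eqref{e-smooth}. Algorithm 3.1 ends after at most $28N$ queries,
and any point it returns satisfies $v(z)\leq\epsilon$. It does not stop with
`increase $r$' if $r\geq R$, and it does not stop with `increase $N$' if
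$N\geq N^\star(r)$.}

\subsection{Convergence proof}
We treat the three outcomes in turn.

\paragraph{Accepted steps.}
Convexity gives
$\hat f_i(\tilde z)\leq(1-\alpha)\hat f_i(z)+\alpha\hat f_i(u)
\leq(1-\alpha)v(z)$. Let $z_k$ be the $k$th accepted point, with $z_0=x^1$. By
\eqref{e-test}, $v(z_k)\leq(1-\alpha)v(z_{k-1})+\alpha^2N\epsilon/4$.
Multiplying by $k(k+1)$ gives
\[
k(k+1)v(z_k)\leq(k-1)k\,v(z_{k-1})+N\epsilon.
\]
Summing over $k=1,\ldots,N$ yields $v(z_N)\leq N\epsilon/(N+1)\leq\epsilon$.

\paragraph{Cuts.}
When a cut is made, let $c=M(x-u)/\|x-u\|_M^2$, with $x$ the centroid before
the cut. The optimality condition for the projection gives
$(x-u)^TM(x^\star-u)\leq0$. It follows that
\[
c^T(x-x^\star)\geq1,\qquad c^TM^{-1}c=\|x-u\|_M^{-2}\leq1/4.
\]
The matrix $M$ only increases, so the second inequality persists. At the time
of any cut, lemma~1 therefore applies to all cuts made so far, with the current
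$M$. At that time $\log\det(M/\lambda)\leq N$, since the algorithm has not
stopped. If $r\geq R$, the number of cuts is at most
\[
\frac52(2N+2\log2+N)\leq11N,
\]
so the algorithm does not stop with `increase $r$'.

\paragraph{Metric updates.}
In step~5, let $e=\tilde g-g$ and
\[
D=f_i(\tilde z)-f_i(y)-g^T(\tilde z-y),\qquad
E=e^T(\tilde z-y)=\alpha e^T(u-x).
\]
The subgradient inequality at $\tilde z$ gives $E\geq D$. Since
$g\in\partial\hat f_i(y)$ and \eqref{e-test} fails, we get
\[
E\geq D\geq f_i(\tilde z)-\hat f_i(\tilde z)>\alpha^2N\epsilon/4.
\]
So $a=\alpha e/E$ is well defined.

We have $a^T(u-x)=1$ and $\|u-x\|_M<2$, so $a^TM^{-1}a>1/4$ by the
Cauchy--Schwarz inequality. The update multiplies $\det M$ by
$1+8a^TM^{-1}a>3$, and so raises $\log\det M$ by more than one. Hence there are
at most $N$ updates.

Next we locate $a$. For any $h$, convexity and \eqref{e-smooth} give
\[
f_i(y)+g^T(\tilde z-h-y)\leq f_i(\tilde z-h)
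\leq f_i(\tilde z)-\tilde g^Th+\|h\|_\G^p,
\]
so $e^Th\leq D+\|h\|_\G^p$. Thus $e^Th\leq2E$ whenever $\|h\|_\G\leq E^{1/p}$.
By homogeneity, $e^Th\leq2E^{1-1/p}\|h\|_\G$ for all $h$, which means that
$e\in2E^{1-1/p}\G$. Therefore $a\in2\alpha E^{-1/p}\G$. Let
$\delta_N=(N^{p-1}\epsilon)^{1/p}$. Using $\alpha\geq1/N$ and $1\leq p\leq2$,
we find
\[
2\alpha E^{-1/p}\leq2\alpha^{1-2/p}(N\epsilon/4)^{-1/p}\leq8/\delta_N.
\]
So every vector $a$ added to the metric lies in $(8/\delta_N)\G$.

Now apply lemma~2 to the vectors $\delta_Na/8$, padded with zeros to $T=N$
vectors, with $\theta=512/(\lambda\delta_N^2)$. Since $12\sqrt{512}<272$, at
all times
\[
\log\det(M/\lambda)\leq N/20+14H(272r/\delta_N).
\]
Because $\delta_N$ is nondecreasing in $N$, every $N\geq N^\star(r)$ satisfies
the inequality in \eqref{e-nstar}. For such $N$ the righthand side above is at
most $N/20+14N/15<N$, so the algorithm does not stop with `increase $N$'.

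\paragraph{Total count.}
Any run has at most $N$ accepted steps, $N$ metric updates, and $11N+1$ cuts.
Each uses at most two queries. This proves theorem~2.

\subsection{Convergence without parameters}\label{s-free}
\paragraph{Unknown $N$.}
For fixed $r$, run algorithm 3.1 with $N=1,2,4,\ldots$ until the outcome is not
`increase $N$'. The last $N$ is less than $2N^\star(r)$, so this takes at most
$112N^\star(r)$ queries. If $r\geq R$, the outcome is a point with
$v(z)\leq\epsilon$.

\paragraph{Unknown $R$.}
First take one PMM step. That is, query at $x^1$, and let $x'$ be the Euclidean
projection of $x^1$ onto the set where all the minorants are nonpositive. Then
$r_0=\|x'-x^1\|_2\leq R$, and \eqref{e-smooth} gives $v(x')\leq(w_1r_0)^p$. If
$v(x')\leq\epsilon$ we are done, so assume that $w_1r_0>\epsilon^{1/p}$.

Run the preceding scheme with $r=r_0,2r_0,4r_0,\ldots$ until it returns a
point. The last radius is less than $2R$, so the number of queries is at most
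\BEQ\label{e-sum}
2+112\sum_{j\geq0,~2^jr_0<2R}N^\star(2^jr_0).
\EEQ
In general this is $O(N^\star(2R)\log(2w_1R/\epsilon^{1/p}))$.

If $w_k\leq Lk^{-s}$, the logarithm disappears. By \eqref{e-decay}, the
inequality in \eqref{e-nstar} holds once
$N^{s+3/2-1/p}\geq C_sLr/\epsilon^{1/p}$, where $C_s$ depends only on $s$. For
$r\geq r_0$ we have $Lr/\epsilon^{1/p}>1$, and so
\[
N^\star(r)=O\left((Lr/\epsilon^{1/p})^{1/(s+3/2-1/p)}\right).
\]
The sum in \eqref{e-sum} is then bounded by a geometric series, which proves
\eqref{e-rate}. This version of the method takes only $x^1$ and $\epsilon$ as
inputs.

\paragraph{Quadratic growth.}
Suppose in addition that $p=2$ and $v(x)\geq\mu\dist(x,\mathcal X^\star)^2$.
Restarting as in \S\ref{s-sharp}, we have $R^2/\epsilon\leq2/\mu$ in each run.
By \eqref{e-rate}, the violation is halved every $O(1+(L^2/\mu)^{1/(2s+2)})$
queries.

\subsection{Cost of an iteration}\label{s-cost}
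The projection in algorithm 3.1 is the PMM subproblem, with a metric that is a
multiple of the identity plus a matrix of rank at most $N$. The expensive part
of both algorithms is the centroid. By symmetry, $\cg_r(P)-x^1$ lies in the
span of the cut normals, so it is given by an integral whose dimension is at
most the number of cuts. It requires no queries. In practice it would be
estimated by sampling, as in \cite{BV04}. We assume here that it is exact, and
make no claim about running time.

\section{Lower bound}
We now fix $\G$ and $p$, and let $R$ denote a given bound on the initial
distance. The method may depend on all three.

\paragraph{Theorem 3.}
\emph{Let $k,J\geq1$ be integers with $w_k>0$. For every deterministic method
that makes fewer than $kJ$ queries, there is a problem \eqref{e-prob} with
$f_0=0$, $m=1$, and affine minorants, which satisfies \eqref{e-smooth} and
$\dist(x^1,\mathcal X^\star)\leq R$, and on which the output $x$ satisfies
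\BEQ\label{e-lower}
v(x)\geq\big(2k\log(3kJ)\big)^{1-p}
\left(\frac{8Rw_k}{64^J\sqrt k}\right)^p.
\EEQ
When $p=1$, the problem also satisfies \eqref{e-lip}.}

\subsection{Construction}\label{s-construct}
Take $x^1=0$. We count the output as a query, and repeat it if needed, so that
there are exactly $kJ$ queries. Let $Z\in\reals^{k\times n}$ attain $w_k$, and
define
\[
\rho=Rw_k/\sqrt k,\qquad \xi=Zx/\rho\in\reals^k.
\]
Every $\xi\in[-1,1]^k$ is the image of some $x$ with $\|x\|_2\leq R$. We build
$K=3kJ$ affine functions of $\xi$, called pieces, as the queries arrive.

\paragraph{The pieces.}
Divide the queries into levels $l=1,\ldots,J$ of $k$ queries each. Level $l$
has slope $\beta_l=16^{1-l}$, and a cube with center $c^l$ and half-width
$h_l=4^{1-l}$. We take $c^1=0$. At the start of level $l$, create the $2k$
pieces
\[
\beta_l\big(\pm(\xi_j-c^l_j)-h_l\big),\qquad j=1,\ldots,k.
\]
Let $\bar\xi$ be the image of the $t$th query of the level. Among the
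coordinates not yet chosen in this level, choose a $j$ that maximizes
$|\bar\xi_j-c^l_j|$. Choose $\zeta_j\in\{-1,1\}$ with
$\zeta_j(\bar\xi_j-c^l_j)\geq0$, and create the piece
\BEQ\label{e-piece}
\beta_l\left(\zeta_j(\xi_j-c^l_j)+h_l\Big(\frac12-\frac t{8k}\Big)\right).
\EEQ
At the end of the level, set $c^{l+1}=c^l-(3/4)h_l\zeta$. The cubes are nested,
and all pieces of level $l$ are nonpositive on cube $l+1$. So all pieces are
nonpositive at $c^{J+1}\in[-1,1]^k$.

\paragraph{Later pieces are hidden.}
Let $\eta=\beta_Jh_J/(8k)=8\cdot64^{-J}/k$. We claim that, at each query point,
every piece created later is at least $\eta$ below the largest piece created so
far.

For later pieces of the same level, this follows from the choice of $j$ and the
offset in \eqref{e-piece}. For later levels, let $d=\|\bar\xi-c^l\|_\infty$ and
$b=\max\{3h_l/8,\,d-h_l\}$. The largest existing piece at $\bar\xi$ is at least
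$\beta_lb$. Since the cubes are nested, a piece of a later level is at most
\[
\frac{\beta_l}{16}(d+h_l)\leq\frac{\beta_l}{16}\cdot\frac{19b}3
\leq\frac{\beta_lb}2.
\]
The difference is at least $3\beta_lh_l/16\geq\eta$, which proves the claim. We
also note that the largest piece at any query point is at least
$3\beta_Jh_J/8=3k\eta$.

\paragraph{Smoothing.}
Let $q=1+1/\log K$, and for $t\in\reals^K$ define
\[
\Psi(t)=\max\left\{\pi^Tt-(\eta/2)\|\pi\|_q^2\;\middle|\;
\pi\geq0,~\mathbf 1^T\pi=1\right\}.
\]
This function is convex and $1$-Lipschitz in the $\ell_\infty$ norm, and
$\max_jt_j-\eta/2\leq\Psi(t)\leq\max_jt_j$. For $q\in(1,2]$, the function
$\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in the $\ell_q$ norm
\cite{BCL94}, and for our $q$ we have
$\|\cdot\|_q\geq\exp(-1)\|\cdot\|_1$. So the maximizer $\pi$ is unique and
equals $\nabla\Psi(t)$, and $\Psi$ is smooth in the $\ell_\infty$ norm with
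constant at most $8(\log K)/\eta$. With $\Delta=\|t'-t\|_\infty$, it follows
that
\BEQ\label{e-psi}
\begin{aligned}
\Psi(t')-\Psi(t)-\nabla\Psi(t)^T(t'-t)
&\leq\min\left\{2\Delta,\frac{4\log K}\eta\Delta^2\right\}\\
&\leq2\left(\frac{2\log K}\eta\right)^{p-1}\Delta^p.
\end{aligned}
\EEQ

On the simplex, the partial derivatives of $\frac12\|\pi\|_q^2$ lie in $[0,1]$,
and the $j$th is positive when $\pi_j>0$. The optimality conditions then show
that $\pi_j>0$ implies $t_j>\max_it_i-\eta$. Entries that are at least $\eta$
below the maximum can therefore be deleted without changing the value or the
maximizer.

\paragraph{The hard problem.}
Let $\ell(\xi)\in\reals^K$ be the vector of all pieces, and set
\[
f_1(x)=\kappa\,\Psi(\ell(Zx/\rho)),\qquad
\kappa=\frac{\rho^p}2\left(\frac\eta{2\log K}\right)^{p-1}.
\]
We answer each query with the linearization computed from the pieces created so
far. By the previous two paragraphs, this is the linearization of the final
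function $f_1$.

Changing $x$ by $h$ changes each piece by at most $\|h\|_\G/\rho$. So
\eqref{e-psi} gives \eqref{e-smooth}, and for $p=1$ we also get \eqref{e-lip}.
A preimage of $c^{J+1}$ with norm at most $R$ satisfies $f_1\leq0$, and so is a
solution. At the output,
$f_1\geq\kappa(3k\eta-\eta/2)\geq2\kappa k\eta$, which equals the righthand
side of \eqref{e-lower}. This proves theorem~3.

\subsection{Comparison with the upper bounds}
\paragraph{Corollary.}
\emph{Let $Q\geq2$ be an integer. Suppose some deterministic method reaches
violation $\epsilon$ in fewer than $Q$ queries on every problem that satisfies
\eqref{e-smooth} and has initial distance at most $R$. Then
$N^\star(R)\leq CQ\log Q$, where $C$ is an absolute constant. With
\eqref{e-lip} in place of \eqref{e-smooth}, we have
$H(108R/\epsilon)\leq CQ\log Q$.}

\medskip
To see this, let $\Lambda=(2\log6Q)^{1-1/p}$ and $t=R/(8\Lambda\delta_Q)$. For
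$k\leq Q$ take $J=\lceil Q/k\rceil$, so that $Q\leq kJ\leq2Q$. The righthand
side of \eqref{e-lower} must be at most $\epsilon$, which gives
\[
tw_k/\sqrt k\leq64^{J-1}\leq64^{Q/k}.
\]
(This is trivial if $w_k=0$.) For $k=Q$ we have $J=1$, so $tw_Q\leq\sqrt Q$.
Hence $tw_k/\sqrt k\leq\sqrt{Q/k}$ for all $k\geq Q$. With $A=2176\Lambda$ we
obtain
\[
H(272R/\delta_Q)=H(At)
\leq\sum_{k\leq Q}\frac Qk\log64+\sum_{k\geq1}\log_+\big(A\sqrt{Q/k}\big).
\]
The first sum is $O(Q\log Q)$. The second is at most $A^2Q/2$, which is also
$O(Q\log Q)$ because $\Lambda^2\leq2\log6Q$. Since $\delta_N\geq\delta_Q$ for
$N\geq Q$, some $N=O(Q\log Q)$ satisfies the inequality in \eqref{e-nstar}. The
second statement follows from the same calculation with $p=1$, where
$\delta_Q=\epsilon$.

We do not know whether the factor $\log Q$ can be removed for every $\G$. It
can be removed for the ellipsoids with $\sigma_k(B)=Lk^{-s}$ treated below.

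\section{Examples}\label{s-examples}
\paragraph{Euclidean ball.}
Under the assumption of \cite{DB23}, $w_k=G$ for $k\leq n$ and $w_k=0$ for
$k>n$. Then $2H(t)\leq\int_0^n\log_+(t^2G^2/u)\,du$, and theorem~1 gives
\[
O\left(1+n\log\left(1+\frac{G^2R^2}{n\epsilon^2}\right)\right)
\]
queries, with neither $G$ nor $R$ known. This is never worse in order than
$(GR/\epsilon)^2$, and gives linear convergence without sharpness.

\paragraph{Ellipsoids.}
Let $\|h\|_\G=\|Bh\|_2$. A matrix with rows in $\G$ has the form $VB$, where
the rows of $V$ have norm at most one. Hadamard's inequality gives
$\det(VV^T)\leq1$, and so
\BEQ\label{e-ellipsoid}
w_k\leq\big(\sigma_1(B)\cdots\sigma_k(B)\big)^{1/k}\leq\|B\|_F/\sqrt k.
\EEQ
If $\sigma_k(B)=Lk^{-s}$ for $k\leq n$, then $w_k\leq3^sLk^{-s}$ and
\eqref{e-rate} applies.

In this case \eqref{e-rate} is optimal up to a constant depending on $s$, when
$n$ is large enough. In \S\ref{s-construct}, take $J=1$ and $q=2$. Let the rows
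of $Z$ be the top $k$ right singular vectors of $B$, scaled by their singular
values, and let $\rho=R\sigma_k(B)/\sqrt k$. Then $\Psi$ is $1$-Lipschitz and
$(1/\eta)$-smooth in the $\ell_2$ norm. Changing $x$ by $h$ moves the vector of
pieces by at most $\sqrt3\|h\|_\G/\rho$ in that norm. The same argument gives a
violation of at least a constant times $k^{1-p}(R\sigma_k(B)/\sqrt k)^p$ after
fewer than $k$ queries.

\paragraph{Averages of losses.}
Consider
\[
f(x)=\frac1S\sum_{j=1}^S\phi_j(d_j^Tx),\qquad\|d_j\|_2\leq1,
\]
with $\phi_j$ convex. Let $B$ have rows $d_j^T/\sqrt S$, so $\|B\|_F\leq1$, and
$w_k\leq k^{-1/2}$ by \eqref{e-ellipsoid}. If each $\phi_j$ is $1$-Lipschitz,
as with the hinge loss, then $f$ satisfies \eqref{e-lip} with
$\|h\|_\G=\|Bh\|_2$, and $O(1+R/\epsilon)$ queries suffice. If each
$\phi_j''\leq1$, as with the logistic loss, then $f$ satisfies
\eqref{e-smooth} with $p=2$, and $O(1+(R^2/\epsilon)^{1/3})$ queries suffice.
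Stacking the matrices $B$ gives the same orders with any fixed number of
constraints of this form. The methods see only minorants, and never the data
$d_j$.

\paragraph{Maxima of losses.}
The function $f(x)=\max_j\phi_j(d_j^Tx)$, with convex $1$-Lipschitz $\phi_j$,
satisfies \eqref{e-lip} with $\G$ the convex hull of the points $\pm d_j$.
Suppose these points lie within distance $\Delta_k$ of a subspace of dimension
at most $k/2$. Then so does $\G$. Any matrix with $k$ rows in $\G$ is within
Frobenius distance $\sqrt k\,\Delta_k$ of a matrix of rank at most $k/2$, and
the Eckart--Young theorem gives $w_k\leq\sqrt2\,\Delta_k$. So
$\Delta_k=O(k^{-s})$ gives $O(1+(R/\epsilon)^{2/(2s+1)})$ queries, however many
terms the maximum has.

\begin{thebibliography}{BGMM26}

\bibitem[BCL94]{BCL94}
K.~Ball, E.~Carlen, and E.~Lieb.
Sharp uniform convexity and smoothness inequalities for trace norms.
{\em Inventiones Mathematicae}, 115, 1994.

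\bibitem[BGMM26]{BGMM26}
B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio, and M.~Molina.
The first-order oracle complexity of Lipschitz convex optimization in nondual
settings. arXiv:2609.20687, 2026.

\bibitem[Bob10]{Bob10}
S.~Bobkov. Convex bodies and norms associated to convex measures.
{\em Probability Theory and Related Fields}, 147, 2010.

\bibitem[Bor75]{Bor75}
C.~Borell. Convex set functions in $d$-space.
{\em Periodica Mathematica Hungarica}, 6, 1975.

\bibitem[BV04]{BV04}
D.~Bertsimas and S.~Vempala. Solving convex programs by random walks.
{\em Journal of the ACM}, 51, 2004.

\bibitem[CCG05]{CCG05}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
A second-order perceptron algorithm.
{\em SIAM Journal on Computing}, 34, 2005.

\bibitem[DB23]{DB23}
N.~Devanathan and S.~Boyd. Polyak minorant method for convex optimization.
arXiv:2310.07922, 2023.

\bibitem[DHS11]{DHS11}
J.~Duchi, E.~Hazan, and Y.~Singer.
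Adaptive subgradient methods for online learning and stochastic optimization.
{\em Journal of Machine Learning Research}, 12, 2011.

\bibitem[DLL24]{DLL24}
Q.~Deng, G.~Lan, and Z.~Lin.
Uniformly optimal and parameter-free first-order methods for convex and
function-constrained optimization. arXiv:2412.06319, 2024.

\bibitem[GN15]{GN15}
C.~Guzm\'an and A.~Nemirovski.
On lower complexity bounds for large-scale smooth convex optimization.
{\em Journal of Complexity}, 31, 2015.

\bibitem[GNT04]{GNT04}
R.~Gilad-Bachrach, A.~Navot, and N.~Tishby.
Bayes and Tukey meet at the center point.
In {\em Conference on Learning Theory}, 2004.

\bibitem[JM23]{JM23}
R.~Jiang and A.~Mokhtari.
Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex
optimization. In {\em Advances in Neural Information Processing Systems}, 2023.

\bibitem[KN04]{KN04}
S.~Kakade and A.~Ng. Online bounds for Bayesian algorithms.
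In {\em Advances in Neural Information Processing Systems}, 2004.

\bibitem[KPSH23]{KPSH23}
F.~Kunstner, V.~Portella, M.~Schmidt, and N.~Harvey.
Searching for optimal per-coordinate step-sizes with multidimensional
backtracking. In {\em Advances in Neural Information Processing Systems}, 2023.

\bibitem[Lan15]{Lan15}
G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth
convex optimization. {\em Mathematical Programming}, 149, 2015.

\bibitem[Lev65]{Lev65}
A.~Levin. On an algorithm for the minimization of convex functions.
{\em Soviet Mathematics Doklady}, 6, 1965.

\bibitem[LGD+26]{LGD26}
T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and
D.~Dvinskikh. The complexity of convex optimization with mismatched geometry.
arXiv:2609.32910, 2026.

\bibitem[LNN95]{LNN95}
C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov.
New variants of bundle methods. {\em Mathematical Programming}, 69, 1995.

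\bibitem[LZ26]{LZ26}
Z.~Lin and Z.~Zhang.
Accelerated prox-level methods for unknown piecewise-smooth optimization II:
Function-constrained optimization. arXiv:2609.03251, 2026.

\bibitem[LZX+23]{LZX23}
Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang.
Accelerated gradient algorithms with adaptive subspace search for
instance-faster optimization. arXiv preprint, 2023.

\bibitem[Nes15]{Nes15}
Y.~Nesterov. Universal gradient methods for convex optimization problems.
{\em Mathematical Programming}, 152, 2015.

\bibitem[New65]{New65}
D.~Newman. Location of the maximum on unimodal surfaces.
{\em Journal of the ACM}, 12, 1965.

\bibitem[NY83]{NY83}
A.~Nemirovski and D.~Yudin.
{\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Opt26]{Opt26}
Optimal oracle complexity across all dimensions with quadratic work per
iteration. arXiv:2612.37288, 2026.

\bibitem[Pol69]{Pol69}
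B.~Polyak. Minimization of unsmooth functionals.
{\em USSR Computational Mathematics and Mathematical Physics}, 9, 1969.

\bibitem[RN21]{RN21}
A.~Rodomanov and Y.~Nesterov.
Subgradient ellipsoid method for nonsmooth convex problems.
arXiv:2106.13340, 2021.

\bibitem[Sho85]{Sho85}
N.~Shor. {\em Minimization Methods for Non-differentiable Functions}.
Springer, 1985.

\bibitem[Sid67]{Sid67}
Z.~\v Sid\'ak.
Rectangular confidence regions for the means of multivariate normal
distributions. {\em Journal of the American Statistical Association}, 62, 1967.

\bibitem[SpS12]{SS12b}
D.~Spielman and N.~Srivastava.
An elementary proof of the restricted invertibility theorem.
{\em Israel Journal of Mathematics}, 190, 2012.

\bibitem[SrS12]{SS12a}
N.~Srebro and K.~Sridharan.
On convex optimization, fat shattering and learning. Manuscript, 2012.

\end{thebibliography}

\end{document}
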